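\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}

\title{A Tropical Circular Law for Random Matrices with Independent Gumbel-Type Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A max-plus matrix of order $n$ has $n$ algebraic eigenvalues, which are the roots of its tropical characteristic polynomial. The largest of them is the minimum of the functional $\bm{x}^{-}\bm{A}\bm{x}$, and the others are determined by the minima of related functionals. We use these extremal properties to find the distribution of the whole spectrum of a large random matrix. For independent identically distributed entries in the Gumbel domain of attraction, such as normal or exponential entries, the empirical distribution of the normalized eigenvalues converges in probability to a universal law. This law is obtained in closed form through the Bessel function $K_{1}$. For independent entries with asymptotically exponential upper tails of unequal but comparable intensities, the spectrum is described by a deterministic convex optimization problem. The universal law is also shown to govern the moduli of the ordinary eigenvalues of complex matrices whose independent entries have uniform phases and Pareto moduli with a tail index that tends to zero. An application to project scheduling and a numerical example are given.
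\end{abstract}

\section{Introduction}

The spectral theory of tropical matrices grew out of a scheduling problem. Cuninghame-Green \cite{CG62} showed that, in the max-plus semifield, the minimum in the problem
\begin{equation}
\text{minimize}\quad\bm{x}^{-}\bm{A}\bm{x}
\label{P-xAx}
\end{equation}
is the spectral radius of $\bm{A}$. Krivulin \cite{Krivulin15} gave complete direct solutions to this problem and to several extensions, and applied them to minimize the maximum flow time of the activities in a project.

The spectral radius is the largest of the $n$ algebraic eigenvalues of $\bm{A}$, defined as the roots of the tropical characteristic polynomial \cite{CG83,Butkovic10}. These eigenvalues can be computed efficiently \cite{GK10}. They give the valuations of the eigenvalues of generic matrices over non-Archimedean fields \cite{ABG16} and bound the eigenvalues of complex matrices \cite{AGM14}; Rayleigh-type bounds for them are studied in \cite{KT26}. They also have an extremal meaning: the sum of the $k$ largest eigenvalues is the least possible sum of the $k$ largest flow times. The spectrum therefore gives the optimal value for a whole scale of scheduling criteria, and one would like to know what it looks like for a typical large matrix.

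In ordinary linear algebra, this question is answered by the circular law \cite{TV10}, with extensions to unequal variances \cite{CHNR18} and heavy tails \cite{BCC11}. The tropical results known to us concern only the extreme eigenvalue or the sum of all eigenvalues. For min-plus matrices with exponential entries, the extreme eigenvalue was examined by Mathieu and Wilson \cite{MW13} and by Ding, Sun and Wilson \cite{DSW15}. The sum is the value of the random assignment problem \cite{Aldous01,Wastlund12,MS21}. Two further works are close to our question. Aldous \cite{Aldous05} gave a heuristic analysis of cheapest paths through a given fraction of the vertices of a complete graph. Moharrami, Moore and Xu \cite{MMX21} solved an assignment problem with exponential costs and a planted random diagonal.

In this paper, we obtain a tropical counterpart of the circular law. Suppose that the entries of $\bm{A}$ are independent, identically distributed, and in the Gumbel domain of attraction. We prove that, after the usual normalization of extreme value theory, the fraction of eigenvalues that do not exceed $t$ converges in probability to the function $G$ given parametrically by
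$$
G(t)=2\sqrt{z}\,K_{1}(2\sqrt{z}),
\qquad
t=\log\frac{1-2\sqrt{z}\,K_{1}(2\sqrt{z})}{z},
\qquad
z>0.
$$

This is a special case of a theorem on independent entries whose upper tails are asymptotically $s_{ij}e^{-w}$, with all intensities $s_{ij}$ of order $1/n$. In that setting, the extremal property survives in the limit. The tropical ratios $x_{i}^{-1}(\bm{A}\bm{x})_{i}$ are replaced by the logarithms of the ordinary Collatz--Wielandt ratios of the matrix $(s_{ij})$, perturbed by a random variable with distribution function $G$. We also derive a result on ordinary eigenvalues, which identifies in closed form the radial limit of the heavy-tailed circular law of \cite{BCC11} as the tail index tends to zero. The results describe the bulk of the spectrum. They do not locate individual extreme eigenvalues, and do not cover band matrices or other domains of attraction.

The proof uses the recursion on a Poisson tree from \cite{Aldous01}, with upper and lower bounds of the kind used in \cite{GNS06,Wastlund12}. The invariance of the Gumbel family under max-plus linear maps is exploited as in \cite{BD04}. Two further steps are needed. The extremal property reduces the problem to bounded vectors, which yields universality. A perturbation adapted to the limiting problem then makes the recursion contract while keeping its fixed point unchanged, which allows us to calculate the optimal value by interpolation.

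Section~\ref{S-prelim} introduces the notation, the assumptions and the limit law. The extremal properties are established in Section~\ref{S-extremal}, and two auxiliary problems are solved in Section~\ref{S-aux}. Section~\ref{S-laws} contains the limit theorems, the application and the example.

\section{Preliminary definitions and results}
\label{S-prelim}

\subsection{Matrices and algebraic eigenvalues}

We work in the semifield $\mathbb{R}_{\max,+}$, that is, in the set $\mathbb{R}\cup\{-\infty\}$ with addition $\oplus=\max$ and multiplication $\otimes=+$. Operations with bold matrices and vectors are tropical, whereas scalar formulas are written in ordinary arithmetic. We put $a^{+}=\max(a,0)$ and $\log^{+}a=(\log a)^{+}$.

A vector $\bm{x}$ is regular if all its elements are finite, and then $\bm{x}^{-}$ is the row vector with elements $-x_{i}$. For a matrix $\bm{Q}$ of order $n$, let $\bm{Q}^{\ast}=\bm{I}\oplus\bm{Q}\oplus\cdots\oplus\bm{Q}^{n-1}$. If $\bm{Q}$ has no cycle of positive weight, then the regular solutions of $\bm{Q}\bm{x}\leq\bm{x}$ are exactly the vectors $\bm{Q}^{\ast}\bm{y}$ with regular $\bm{y}$ \cite[Section~3]{Krivulin15}.

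The characteristic polynomial of a matrix $\bm{A}=(a_{ij})$ is the function
$$
\chi_{\bm{A}}(t)=\max_{\pi}\sum_{i=1}^{n}(\bm{A}\oplus t\bm{I})_{i\pi(i)},
\qquad t\in\mathbb{R},
$$
where $\pi$ runs over all permutations. It is convex and piecewise linear with integer slopes between $0$ and $n$, and equals $nt$ for large $t$. Hence
$$
\chi_{\bm{A}}(t)=\sum_{k=1}^{n}\max(t,\lambda_{k}),
\qquad
\lambda_{1}\geq\cdots\geq\lambda_{n}\geq-\infty.
$$
The numbers $\lambda_{k}$ are the algebraic eigenvalues of $\bm{A}$, and $\lambda_{1}$ is the spectral radius \cite{CG83,Butkovic10}. Their empirical distribution function
$$
G_{\bm{A}}(t)=\frac{1}{n}\#\{k:\lambda_{k}\leq t\}
$$
is the right derivative of $\chi_{\bm{A}}/n$. An increasing affine transformation of all entries transforms the eigenvalues in the same way.

\subsection{Random matrices}

For each $n$, let $\bm{A}$ be a matrix of order $n$ with independent random entries in $\mathbb{R}\cup\{-\infty\}$, and $\bm{S}=(s_{ij})$ be a deterministic matrix, called the profile. The dependence on $n$ is not shown in the notation. We assume that, for a constant $C$ and every real $w$,
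\begin{gather}
\frac{1}{Cn}\leq s_{ij}\leq\frac{C}{n},
\label{A-profile}
\\
\max_{i,j}\bigl|\E(a_{ij}-w)^{+}-s_{ij}e^{-w}\bigr|=o(1/n).
\label{A-tail}
\end{gather}
Nothing is required of the lower tails.

The probability $\Prob(a_{ij}>w)$ lies between the absolute values of the two one-sided difference quotients of the convex function $\E(a_{ij}-w)^{+}$. Therefore,
\begin{equation}
\max_{i,j}\bigl|\Prob(a_{ij}>w)-s_{ij}e^{-w}\bigr|=o(1/n).
\label{E-tail}
\end{equation}
Dominated convergence on an interval $[w,T]$, together with \eqref{A-tail} at a large $T$, gives
\begin{equation}
\max_{i,j}\int_{w}^{\infty}\bigl|\Prob(a_{ij}>y)-s_{ij}e^{-y}\bigr|\,dy=o(1/n).
\label{E-tailint}
\end{equation}

The letter $\eta$, with primes or subscripts, denotes independent standard exponential variables. We call $\log(a/\eta)$ a Gumbel variable with parameter $a>0$. It has the law of the largest point of a Poisson process with intensity $ae^{-w}dw$. Under \eqref{A-profile}, the Gumbel matrix
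\begin{equation}
\bm{B}=(b_{ij}),
\qquad
b_{ij}=\log(s_{ij}/\eta_{ij}),
\label{E-B}
\end{equation}
satisfies \eqref{A-tail}.

\subsection{The limit law}

Let $Z=\eta\eta'$. The distribution function of $Z$ is
\begin{equation}
N(z)=\E(1-e^{-z/\eta})=\E\min(\eta',z/\eta)=1-2\sqrt{z}\,K_{1}(2\sqrt{z}),
\label{E-N}
\end{equation}
where $K_{\nu}$ is the modified Bessel function of the second kind. The first expression shows that $N$ is strictly concave, and that $N(z)/z$ decreases strictly from $\infty$ to $0$. We define
$$
\Lambda=\log\frac{N(Z)}{Z}.
$$
The distribution function $G$ of $\Lambda$ is continuous and satisfies
\begin{equation}
G(t)=1-N(z)
\quad\text{when}\quad
e^{t}=N(z)/z.
\label{E-G}
\end{equation}
Since $N(Z)$ is uniform on $(0,1)$, we have $\E\Lambda=2\gamma-1$, where $\gamma$ is Euler's constant. The standard expansions of $K_{1}$ give $1-G(t)\sim\exp(t-e^{t}+1-2\gamma)$ as $t\to\infty$, and $G(t)\sim\sqrt{\pi}\exp(-t/4-2e^{-t/2})$ as $t\to-\infty$.

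Suppose that $e^{t-r}=N(z)/z$. Then $\Lambda+r>t$ exactly when $Z<z$, and $\Lambda+r-t=\log(z/Z)+\log(N(Z)/N(z))$. By the uniformity of $N(Z)$,
\begin{equation}
\E\max(t,\Lambda+r)=t+\E\log^{+}(z/Z)-N(z).
\label{E-Emax}
\end{equation}
We also note that
\begin{equation}
\E\log^{+}(z/Z)=\int_{0}^{z}\frac{N(y)}{y}\,dy=\log z+2\gamma+2K_{0}(2\sqrt{z}).
\label{E-K0}
\end{equation}

\section{Extremal properties of the algebraic eigenvalues}
\label{S-extremal}

\subsection{Deterministic matrices}

For a regular vector $\bm{x}$ and real $t$, we denote
$$
\tau_{i}(\bm{x})=\max_{j}(a_{ij}+x_{j})-x_{i},
\qquad
F_{\bm{A}}(t,\bm{x})=\sum_{i=1}^{n}\max(t,\tau_{i}(\bm{x})).
$$
The objective function in \eqref{P-xAx} is the largest of the numbers $\tau_{i}(\bm{x})$. The next statement is a form of duality for the assignment problem \cite{Kuhn55}, which we prove for completeness.

\begin{lemma}
\label{L-extremal}
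Let $t$ be real, $\bm{P}=\bm{A}\oplus t\bm{I}$, and $\pi$ be a permutation that attains $\chi_{\bm{A}}(t)$. Denote by $\bm{Q}$ the matrix with entries $q_{\pi(i)j}=p_{ij}-p_{i\pi(i)}$. Then, the minimum of $F_{\bm{A}}(t,\bm{x})$ over regular vectors is $\chi_{\bm{A}}(t)$, and it is attained exactly at the vectors $\bm{x}=\bm{Q}^{\ast}\bm{y}$ with regular $\bm{y}$.
\end{lemma}
\begin{proof}
Since $\chi_{\bm{A}}(t)\geq nt$, all entries $p_{i\pi(i)}$ are finite. We have
$$
F_{\bm{A}}(t,\bm{x})
=\sum_{i}\Bigl(\max_{j}(p_{ij}+x_{j})-x_{i}\Bigr)
\geq\sum_{i}(p_{i\pi(i)}+x_{\pi(i)}-x_{i})
=\chi_{\bm{A}}(t),
$$
with equality if and only if $\bm{Q}\bm{x}\leq\bm{x}$. An elementary cycle of positive weight in $\bm{Q}$ would improve $\pi$ by a cyclic exchange of columns. Thus there is no cycle of positive weight, and the solutions have the stated form.
\end{proof}

\begin{corollary}
\label{C-KyFan}
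If $\lambda_{k}>-\infty$, then the minimum over regular $\bm{x}$ of the sum of the $k$ largest numbers $\tau_{i}(\bm{x})$ is equal to
\begin{equation}
\lambda_{1}+\cdots+\lambda_{k}=\min_{t}\bigl(\chi_{\bm{A}}(t)-(n-k)t\bigr).
\label{E-KyFan}
\end{equation}
\end{corollary}
\begin{proof}
The sum of the $k$ largest of any numbers $c_{1},\ldots,c_{n}$ is the infimum over $t$ of $\sum_{i}\max(t,c_{i})-(n-k)t$. We apply this to the numbers $\tau_{i}(\bm{x})$ and exchange the infima over $\bm{x}$ and $t$. The result is attained at $t=\lambda_{k}$ and the vectors given by Lemma~\ref{L-extremal}.
\end{proof}

\subsection{Bounded solutions for random matrices}

Let $\chi_{\bm{A}}^{M}(t)$ be the minimum of $F_{\bm{A}}(t,\bm{x})$ subject to $|x_{i}|\leq M$ for all $i$. It is at least $\chi_{\bm{A}}(t)$ and does not increase with $M$. For random matrices, the constraint costs little.

\begin{lemma}
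\label{L-bounded}
Let \eqref{A-profile} and \eqref{A-tail} hold. For every real $t$ and $\delta>0$, there is a number $M$ such that $\E(\chi_{\bm{A}}^{M}(t)-\chi_{\bm{A}}(t))\leq\delta n$ for all large $n$.
\end{lemma}
\begin{proof}
First, we show that a small set of indices carries little weight. Denote
$$
e_{k}=\sum_{j}(a_{kj}-t)^{+}+\sum_{i}(a_{ik}-t)^{+},
$$
and let $\nu_{k}$ be the number of positive terms in these sums. By \eqref{E-tail} and independence, $\E\nu_{k}^{2}\leq c$ for a constant $c$. For $T>t$, we have $(a-t)^{+}\leq(T-t)\mathbf{1}\{a>t\}+(a-T)^{+}$. The Cauchy--Schwarz inequality now gives, for any random set $U$ of indices,
$$
\E\sum_{k\in U}e_{k}\leq(T-t)(cn\,\E|U|)^{1/2}+(2Ce^{-T}+o(1))n.
$$
We choose $T$, and then $\theta\in(0,1/4)$, so that the right-hand side is at most $\delta n$ for large $n$ whenever $\E|U|\leq4\theta n$.

Let $\bm{x}$ minimize $F_{\bm{A}}(t,\cdot)$, and let $p$ and $q$ be its $\lceil\theta n\rceil$th smallest and largest elements. To bound $q-p$, we put $m=\lceil\theta n/2\rceil$ and take $L$ with $e^{L}>16C/\theta^{2}$. By \eqref{E-tail}, the probability that some $m\times m$ submatrix has no entry above $-L$ is, for large $n$, at most
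$$
4^{n}\exp\bigl(-m^{2}e^{L}/(2Cn)\bigr)\leq(4e^{-2})^{n}.
$$
Suppose that there is no such submatrix. Then at least $\theta n/2$ rows with $x_{i}\leq p$ have an entry above $-L$ in a column with $x_{j}\geq q$, and so have $\tau_{i}(\bm{x})\geq q-p-L$. With $D=\sum_{i,j}(a_{ij}-t)^{+}$ and the vector $\bm{0}$ of ordinary zeros, we obtain
$$
\frac{\theta n}{2}(q-p-L-t)\leq F_{\bm{A}}(t,\bm{x})-nt\leq F_{\bm{A}}(t,\bm{0})-nt\leq D.
$$
Since $\E D=O(n)$, Markov's inequality provides $M$ such that $\Prob(q-p>2M)\leq2\theta$ for large $n$.

If $q-p\leq2M$, we put $\tilde{x}_{k}=\min(q,\max(p,x_{k}))$ and $U=\{k:\tilde{x}_{k}\ne x_{k}\}$, so that $|U|\leq2\theta n$. The difference $\tilde{x}_{j}-\tilde{x}_{i}$ equals $x_{j}-x_{i}$ when $i,j\notin U$, and never exceeds $(x_{j}-x_{i})^{+}$. Therefore,
$$
\max(t,\tau_{i}(\tilde{\bm{x}}))\leq\max(t,\tau_{i}(\bm{x}))+\sum_{j:\ i\in U\text{ or }j\in U}(a_{ij}-t)^{+}.
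$$
A common shift brings all $\tilde{x}_{k}$ into $[-M,M]$ without changing $F_{\bm{A}}$. Summation over $i$ yields
$$
\chi_{\bm{A}}^{M}(t)-\chi_{\bm{A}}(t)\leq\sum_{k\in U}e_{k}.
$$
If $q-p>2M$, the same inequality holds with $U=\{1,\ldots,n\}$, because the left-hand side is at most $D$. For the set $U$ so defined, $\E|U|\leq4\theta n$, and the result follows.
\end{proof}

\section{Solution to auxiliary problems}
\label{S-aux}

\subsection{A convex problem}

We now introduce the deterministic problem that describes the limit. Denote
$$
r_{i}(\bm{x})=\log\sum_{j}s_{ij}e^{x_{j}-x_{i}},
$$
which is the logarithm of a Collatz--Wielandt ratio of $\bm{S}$, and define
\begin{equation}
\Phi_{\bm{S}}(t)=\inf_{\bm{x}\in\mathbb{R}^{n}}\frac{1}{n}\sum_{i=1}^{n}\E\max(t,\Lambda+r_{i}(\bm{x})).
\label{E-Phi}
\end{equation}
The optimality conditions take the form of the system
\begin{equation}
u_{i}=\sum_{j}s_{ij}\frac{N(z_{j})}{v_{j}},
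\qquad
v_{j}=\sum_{i}s_{ij}\frac{N(z_{i})}{u_{i}},
\qquad
z_{i}=e^{-t}u_{i}v_{i},
\label{E-system}
\end{equation}
which plays the role of the master equations of \cite{CHNR18}. Let $\omega$ be the modulus of continuity of $G$.

\begin{lemma}
\label{L-convex}
Under \eqref{A-profile}, the following statements hold:
\begin{enumerate}
\item The infimum in \eqref{E-Phi} is attained. The function $\Phi_{\bm{S}}$ is convex and differentiable, and $G_{\bm{S}}=\Phi_{\bm{S}}'$ is a distribution function. For $h\ne0$,
\begin{equation}
\bigl|(\Phi_{\bm{S}}(t+h)-\Phi_{\bm{S}}(t))/h-G_{\bm{S}}(t)\bigr|\leq\omega(|h|).
\label{I-quotient}
\end{equation}
\item System \eqref{E-system} has a solution in which all $u_{i}$ and $v_{i}$ lie between two positive constants that depend only on $t$ and $C$.
\item For every positive solution of \eqref{E-system},
\begin{equation}
\begin{aligned}
\Phi_{\bm{S}}(t)&=t+\frac{1}{n}\sum_{i}\bigl(\E\log^{+}(z_{i}/Z)-N(z_{i})\bigr),
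\\
G_{\bm{S}}(t)&=1-\frac{1}{n}\sum_{i}N(z_{i}).
\end{aligned}
\label{E-PhiG}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The objective function in \eqref{E-Phi} is differentiable and jointly convex in $(t,\bm{x})$. It is invariant under a common shift of the $x_{i}$. Since $r_{i}(\bm{x})\geq\max_{j}x_{j}-x_{i}-\log(Cn)$, it tends to infinity with $\max_{j}x_{j}-\min_{j}x_{j}$. Hence the infimum is attained and $\Phi_{\bm{S}}$ is convex.

Let $\bm{x}$ be a minimizer for a given $t$. The function
$$
s\mapsto\frac{1}{n}\sum_{i}\E\max(s,\Lambda+r_{i}(\bm{x}))
$$
dominates $\Phi_{\bm{S}}$, touches it at $t$, and has derivative $n^{-1}\sum_{i}G(s-r_{i}(\bm{x}))$. Together with convexity, this proves differentiability, inequality \eqref{I-quotient}, and the formula
\begin{equation}
G_{\bm{S}}(t)=\frac{1}{n}\sum_{i}G(t-r_{i}(\bm{x})).
\label{E-GS}
\end{equation}
The inequality of arithmetic and geometric means gives $\sum_{i}r_{i}(\bm{x})\geq-n\log C$. Taking $\bm{x}=\bm{0}$ for the upper bound, we have
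$$
\max(t,\E\Lambda-\log C)\leq\Phi_{\bm{S}}(t)\leq\E\max(t,\Lambda+\log C).
$$
Thus $G_{\bm{S}}$ increases from $0$ to $1$, which completes the first statement.

For any $\bm{x}$, we define $z_{i}$, $u_{i}$ and $v_{i}$ by
$$
\frac{N(z_{i})}{z_{i}}=e^{t-r_{i}(\bm{x})},
\qquad
u_{i}=\sum_{j}s_{ij}e^{x_{j}},
\qquad
v_{i}=N(z_{i})e^{-x_{i}}.
$$
The first and third equations in \eqref{E-system} then hold. By \eqref{E-G}, we have $1-G(t-r_{i}(\bm{x}))=N(z_{i})$, and so $n$ times the derivative of the objective function in $x_{j}$ is
$$
\sum_{i}N(z_{i})\frac{s_{ij}e^{x_{j}}}{u_{i}}-N(z_{j}).
$$
It vanishes exactly when the second equation holds. Conversely, a positive solution of \eqref{E-system} arises in this way from $x_{j}=\log(N(z_{j})/v_{j})$, which is then a minimizer by convexity. Formulas \eqref{E-PhiG} follow from \eqref{E-Emax} and \eqref{E-GS}.

Finally, we normalize a minimizer by $\sum_{j}e^{x_{j}}=n$. Then $u_{i}\in[1/C,C]$ and $v_{j}\in[\bar{N}/C^{2},C^{2}\bar{N}]$, where $\bar{N}\leq1$ is the average of the $N(z_{i})$. At least half of the indices have $e^{x_{i}}\leq2$, and hence $r_{i}(\bm{x})\geq-\log(2C)$. Therefore, $\bar{N}\geq(1-G(t+\log(2C)))/2>0$, which proves the second statement.
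\end{proof}

\subsection{A perturbed assignment problem}

We fix $t$, take the bounded solution of \eqref{E-system} from Lemma~\ref{L-convex}, and write $N_{i}=N(z_{i})$. For $0<\varepsilon\leq1$, we supplement the Gumbel matrix \eqref{E-B} with the row and column marks
$$
g_{i}=\log(\varepsilon u_{i}/\eta_{i}),
\qquad
g_{i}'=\log(\varepsilon v_{i}/\eta_{i}').
$$

A configuration declares each index idle or busy, and matches some rows of busy indices one-to-one with columns of busy indices. Its reward is the sum of the following terms:
\begin{itemize}
\item $t$ for each idle index;
\item $b_{ij}+\log(1-\varepsilon)$ for each row $i$ matched with a column $j$;
\item $g_{i}$ for each unmatched busy row $i$, and $g_{j}'$ for each unmatched busy column $j$.
\end{itemize}
Let $W(\varepsilon)$ be the maximum reward. For $\varepsilon<1$, the optimal configuration is almost surely unique, since different configurations use different sets of independent continuous variables.

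\begin{lemma}
\label{L-local}
Let \eqref{A-profile} hold and $\varepsilon\in(0,1)$ be fixed. Then, in the optimal configuration,
$$
\Prob(i\text{ is busy})=N_{i}+o(1),
\qquad
\Prob(\text{row }i\text{ is matched})=(1-\varepsilon)N_{i}+o(1),
$$
uniformly in $i$ as $n\to\infty$.
\end{lemma}
\begin{proof}
Constants in this proof may depend on $t$, $C$ and $\varepsilon$. We represent $b_{kj}+\log(1-\varepsilon)$ as the largest point of a Poisson process with intensity $(1-\varepsilon)s_{kj}e^{-w}dw$, and regard each point $w$ as an arc of weight $w$ from $k$ to $j$. Allowing all these arcs does not change the optimum. An arc is called useful if $w>g_{k}+g_{j}'$. The optimal configuration contains only useful arcs.

We compare this graph with a random tree whose root has type $i$. A node of type $k$ has independent marks distributed as $g_{k}$ and $g_{k}'$. For every $j$, it has out-children and in-children of type $j$. The weights of the arcs to the former and from the latter are independent Poisson processes with intensities $(1-\varepsilon)s_{kj}e^{-w}dw$ and $(1-\varepsilon)s_{jk}e^{-w}dw$. Different nodes use independent variables.

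\emph{Step 1: reduction to the tree.}
Distances are measured along useful arcs, with directions ignored. The ball of radius $d$ consists of the marked vertices at distance at most $d$ from $i$, and the useful arcs with an end at distance less than $d$. We claim that, for fixed $d$, the balls in the graph and in the tree can be coupled to coincide with probability $1-o(1)$, uniformly in $i$.

Put $\xi_{k}=1+\eta_{k}+\eta_{k}'$. Given the marks, the mean number of useful arcs between $k$ and $j$ is at most $c\xi_{k}\xi_{j}/n$. A mark of $k$ is at most $-L/2$ only if $\xi_{k}\geq c'e^{L/2}$. Hence the mean number of self-avoiding useful paths of length $l$ from $i$ to a vertex with such a mark is at most
$$
(c\,\E\xi^{2})^{l}\,\E\bigl(\xi^{2}\mathbf{1}\{\xi\geq c'e^{L/2}\}\bigr),
$$
both in the graph and in the tree. Thus, outside an event whose probability tends to zero as $L\to\infty$, uniformly in $n$ and $i$, all arcs in the ball have weight above $-L$.

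The arcs of weight above $-L$ are independent of the marks, and we explore them from $i$ to depth $d$. Each vertex meets a Poisson number of them with mean at most $2Ce^{L}$, and the other end of an arc takes any given value with probability $O(1/n)$. The explorations in the graph and in the tree can use the same Poisson processes and marks until an index is repeated. The mean size of the explored tree is bounded, so a repetition has probability $o(1)$. Letting $n\to\infty$ and then $L\to\infty$ proves the claim.

\emph{Step 2: a recursion.}
On a finite tree, we define from the leaves to the root
\begin{equation}
\begin{aligned}
V_{k}&=\max\Bigl(g_{k},\max_{\text{out-children }j}(w_{kj}-X_{j}')\Bigr),
&
X_{k}&=\max(V_{k},t-V_{k}'),
\\
V_{k}'&=\max\Bigl(g_{k}',\max_{\text{in-children }j}(w_{jk}-X_{j})\Bigr),
&
X_{k}'&=\max(V_{k}',t-V_{k}).
\end{aligned}
\label{E-recursion}
\end{equation}
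Let $\Sigma$ be the sum of the optimal rewards in the subtrees of the children of $k$. By induction, the optimal reward in the subtree of $k$ is $\Sigma+\max(t,V_{k}+V_{k}')$. It becomes $\Sigma+V_{k}$ if column $k$ is reserved for the parent, and $\Sigma+V_{k}'$ if row $k$ is reserved. The corresponding losses are $X_{k}'$ and $X_{k}$, as the induction requires. Omitting the subscript at the root, we see that, when the optimum is unique, the root is busy exactly if $V+V'>t$. Its row is matched exactly if, in addition, $V>g$.

Suppose that the ball of radius $d$ in the graph is a tree, and fix the arcs of the optimal configuration that lie outside it. Within the ball, these arcs can occupy only rows and columns at depth $d$. Occupying a row or column has the same effect as replacing its mark by a sufficiently large number. Therefore, the state of $i$ is given by \eqref{E-recursion} with some boundary values $V_{k}\geq g_{k}$ and $V_{k}'\geq g_{k}'$ at depth $d$.

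The value $V_{k}$ is nondecreasing in the values $V_{j}$ and nonincreasing in the values $V_{j}'$ of the children, and the reverse holds for $V_{k}'$. Hence
$$
V_{-}\leq V\leq V_{+},
\qquad
V_{-}'\leq V'\leq V_{+}',
$$
where $(V_{+},V_{-}')$ results from the boundary values $(+\infty,g_{k}')$, and $(V_{-},V_{+}')$ from $(g_{k},+\infty)$. An arc that is not useful has no effect on \eqref{E-recursion}, because $X_{j}\geq g_{j}$ and $X_{j}'\geq g_{j}'$. We may thus calculate these bounds on the random tree with all its arcs, cut at depth $d$.

\emph{Step 3: contraction.}
Suppose that, at each child of type $j$, the values $V_{j}$ and $V_{j}'$ are independent Gumbel variables with parameters $a_{j}$ and $a_{j}'$. By \eqref{E-N}, we have $\E e^{-X_{j}'}=\psi(a_{j},a_{j}')$ and $\E e^{-X_{j}}=\psi(a_{j}',a_{j})$, where
$$
\psi(a,a')=\E\min\Bigl(\frac{\eta'}{a'},\frac{e^{-t}a}{\eta}\Bigr)=\frac{N(e^{-t}aa')}{a'}.
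$$
Subtracting independent copies of a variable $X$ from the points of a Poisson process with intensity $e^{-w}dw$ multiplies the intensity by $\E e^{-X}$. It follows that $V_{k}$ and $V_{k}'$ are independent Gumbel variables with parameters
\begin{equation}
\varepsilon u_{k}+(1-\varepsilon)\sum_{j}s_{kj}\psi(a_{j},a_{j}'),
\qquad
\varepsilon v_{k}+(1-\varepsilon)\sum_{j}s_{jk}\psi(a_{j}',a_{j}).
\label{E-map}
\end{equation}
By \eqref{E-system}, the pair $(\bm{u},\bm{v})$ is a fixed point of this map for every $\varepsilon$.

The function $\psi$ increases in its first argument, decreases in the second, and satisfies $\psi(\kappa a,a'/\kappa)=\kappa\psi(a,a')$. Suppose that all ratios $a_{j}/u_{j}$ and $a_{j}'/v_{j}$ lie in $[1/\kappa,\kappa]$. Then the ratios after the map \eqref{E-map} lie in
$$
[\varepsilon+(1-\varepsilon)/\kappa,\ \varepsilon+(1-\varepsilon)\kappa]\subset[1/\kappa',\kappa'],
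\qquad
\kappa'-1=(1-\varepsilon)(\kappa-1).
$$
One step from the boundary values $(+\infty,g_{j}')$ gives independent Gumbel variables with parameters $\varepsilon u_{k}+(1-\varepsilon)\sum_{j}s_{kj}/(\varepsilon v_{j})$ and $\varepsilon v_{k}$. Their ratios to $u_{k}$ and $v_{k}$ are bounded above and below by positive constants, and the other boundary condition is symmetric. Consequently, $V_{\pm}$ and $V_{\pm}'$ are Gumbel variables with parameters
$$
a_{\pm}=u_{i}\bigl(1+O((1-\varepsilon)^{d})\bigr),
\qquad
a_{\pm}'=v_{i}\bigl(1+O((1-\varepsilon)^{d})\bigr),
$$
uniformly in $n$ and $i$.

The variables $V_{\pm}$ depend only on $g$ and the subtrees of the out-children of the root, and $V_{\pm}'$ only on $g'$ and the subtrees of the in-children. So the two pairs are independent. Moreover, the event that one of two independent Gumbel variables exceeds the other is independent of their maximum. With the same sign throughout, this gives
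\begin{align*}
\Prob(V_{\pm}+V_{\pm}'>t)&=N(e^{-t}a_{\pm}a_{\pm}'),
\\
\Prob(V_{\pm}+V_{\pm}'>t,\ V_{\pm}>g)&=(1-\varepsilon u_{i}/a_{\pm})N(e^{-t}a_{\pm}a_{\pm}').
\end{align*}
By Steps 1 and 2, these numbers bound the required probabilities from above and below up to $o(1)$. It remains to let $n\to\infty$ and then $d\to\infty$.
\end{proof}

The limiting probabilities depend on $\varepsilon$ in a simple way, and we can integrate them to find the optimal reward.

\begin{lemma}
\label{L-value}
Let \eqref{A-profile} hold and $\varepsilon\in(0,1)$ be fixed. Then,
$$
\E W(\varepsilon)=n\Phi_{\bm{S}}(t)+\varepsilon\sum_{i}N_{i}+o(n).
$$
\end{lemma}
\begin{proof}
We keep all exponential variables fixed and vary the parameter, now denoted by $s$, over $[\varepsilon,1]$. Let $m_{1}(s)$ and $m_{2}(s)$ be the numbers of matched and unmatched busy rows in the optimal configuration. The number of unmatched busy columns is also $m_{2}(s)$. The function $W$ is a maximum of finitely many smooth functions, and no rows are matched when $s$ is close enough to $1$. Hence $W$ is Lipschitz on $[\varepsilon,1]$, and almost everywhere
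$$
W'(s)=-\frac{m_{1}(s)}{1-s}+\frac{2m_{2}(s)}{s}.
$$

The mean of $m_{1}(s)$ is at most the mean number of useful arcs, which is $(1-s)s^{-2}\sum_{i,j}s_{ij}/(u_{i}v_{j})$. Thus $\E|W'(s)|/n$ is bounded on $[\varepsilon,1)$ uniformly in $n$. By Lemma~\ref{L-local}, for each $s<1$,
$$
\E m_{1}(s)=(1-s)\sum_{i}N_{i}+o(n),
\qquad
\E m_{2}(s)=s\sum_{i}N_{i}+o(n).
$$
Dominated convergence yields $\E W(1)-\E W(\varepsilon)=(1-\varepsilon)\sum_{i}N_{i}+o(n)$.

At $s=1$, the indices do not interact, and so
$$
\E W(1)=\sum_{i}\E\max\Bigl(t,\log\frac{u_{i}v_{i}}{\eta_{i}\eta_{i}'}\Bigr)=nt+\sum_{i}\E\log^{+}(z_{i}/Z).
$$
Comparison with \eqref{E-PhiG} completes the proof.
\end{proof}

\section{Limit laws for eigenvalues}
\label{S-laws}

\subsection{Tropical eigenvalues}

We can now prove the main result.

\begin{theorem}
\label{T-main}
Let $\bm{A}$ have independent entries that satisfy \eqref{A-profile} and \eqref{A-tail}. Let $\Phi_{\bm{S}}$ be defined by \eqref{E-Phi}, and $G_{\bm{S}}$ be its derivative, given by \eqref{E-system} and \eqref{E-PhiG}. Then, for every real $t$, as $n\to\infty$,
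$$
\E\Bigl|\frac{1}{n}\chi_{\bm{A}}(t)-\Phi_{\bm{S}}(t)\Bigr|\to0,
\qquad
\E\bigl|G_{\bm{A}}(t)-G_{\bm{S}}(t)\bigr|\to0.
$$
\end{theorem}
\begin{proof}
We fix $t$ and $\delta>0$, and choose $M$ so that Lemma~\ref{L-bounded} holds for both $\bm{A}$ and the Gumbel matrix $\bm{B}$.

First, we verify that
\begin{equation}
\begin{aligned}
\chi_{\bm{B}}(t)+n\log(1-\varepsilon)
&\leq W(\varepsilon)
\\
&\leq\chi_{\bm{B}}^{M}(t)+\sum_{i}\bigl((g_{i}-t+M)^{+}+(g_{i}'+M)^{+}\bigr).
\end{aligned}
\label{I-sandwich}
\end{equation}
An optimal permutation for $\bm{B}\oplus t\bm{I}$ defines a configuration without unmatched busy rows, which gives the lower bound. For the upper bound, let $\bm{x}$ attain $\chi_{\bm{B}}^{M}(t)$. With $\tau_{i}$ calculated for $\bm{B}$, we put $y_{i}=x_{i}+\max(t,\tau_{i}(\bm{x}))$ and $y_{j}'=-x_{j}$. Then
$$
y_{i}+y_{j}'\geq b_{ij},
\qquad
y_{i}+y_{i}'\geq t,
\qquad
y_{i}\geq t-M,
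\qquad
y_{j}'\geq-M,
$$
and $\sum_{i}(y_{i}+y_{i}')=\chi_{\bm{B}}^{M}(t)$. Each row and each column contributes to exactly one term in the reward of a configuration. Bounding the terms by these inequalities proves \eqref{I-sandwich}.

Since $\E\log^{+}(a/\eta)\leq a$, the mean of the sum in \eqref{I-sandwich} is at most $c\varepsilon n$, where $c$ depends only on $t$, $C$ and $M$. We take expectations, apply Lemma~\ref{L-value}, and let $n\to\infty$ and then $\varepsilon\to0$. This gives
$$
\E\chi_{\bm{B}}(t)-o(n)\leq n\Phi_{\bm{S}}(t)\leq\E\chi_{\bm{B}}^{M}(t)+o(n).
$$
By the choice of $M$, it follows that $|\E\chi_{\bm{B}}^{M}(t)-n\Phi_{\bm{S}}(t)|\leq\delta n+o(n)$.

Next, we put $w=t-2M$. An entry below $w$ can be raised to $w$ without changing $F_{\bm{A}}(t,\bm{x})$ for any $\bm{x}$ with all $|x_{i}|\leq M$. Therefore, for any two matrices,
\begin{equation}
|\chi_{\bm{A}}^{M}(t)-\chi_{\bm{B}}^{M}(t)|\leq\sum_{i,j}\bigl|(a_{ij}-w)^{+}-(b_{ij}-w)^{+}\bigr|.
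\label{I-Lipschitz}
\end{equation}
By \eqref{I-Lipschitz} and the Efron--Stein inequality \cite[Theorem~3.1]{BLM13}, the variance of $\chi_{\bm{B}}^{M}(t)$ is at most $\sum_{i,j}\E((b_{ij}-w)^{+})^{2}\leq2Ce^{-w}n$.

We couple each $a_{ij}$ with $b_{ij}$ by applying their quantile functions to the same uniform variable. The mean of the corresponding term in \eqref{I-Lipschitz} is then
$$
\int_{w}^{\infty}|\Prob(a_{ij}>y)-\Prob(b_{ij}>y)|\,dy,
$$
which is $o(1/n)$ uniformly by \eqref{E-tailint}. Hence $\E|\chi_{\bm{A}}^{M}(t)-\chi_{\bm{B}}^{M}(t)|=o(n)$. Combining these estimates with Lemma~\ref{L-bounded} for $\bm{A}$, we obtain
$$
\E|\chi_{\bm{A}}(t)-n\Phi_{\bm{S}}(t)|\leq2\delta n+o(n).
$$
As $\delta$ is arbitrary, the first assertion follows.

Finally, convexity gives, for $h>0$,
$$
\frac{\chi_{\bm{A}}(t)-\chi_{\bm{A}}(t-h)}{nh}\leq G_{\bm{A}}(t)\leq\frac{\chi_{\bm{A}}(t+h)-\chi_{\bm{A}}(t)}{nh}.
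$$
The first assertion at the points $t$ and $t\pm h$, together with \eqref{I-quotient}, shows that $\E|G_{\bm{A}}(t)-G_{\bm{S}}(t)|\leq\omega(h)+o(1)$. We let $h\to0$ to finish the proof.
\end{proof}

If all row and column sums of $\bm{S}$ equal one, then \eqref{E-system} has the solution $u_{i}=1$, $v_{i}=N(z)$, where $e^{t}=N(z)/z$. Thus, for every doubly stochastic profile that satisfies \eqref{A-profile},
\begin{equation}
G_{\bm{S}}=G,
\qquad
\Phi_{\bm{S}}(t)=\E\max(t,\Lambda).
\label{E-stochastic}
\end{equation}
In particular, we have the following universal law.

\begin{corollary}[Tropical circular law]
\label{C-circular}
Let the entries of a matrix of order $n$ be independent copies of a real random variable $\xi$. Suppose that there are numbers $\mu_{n}$ and $\sigma_{n}>0$ such that $n\Prob(\xi>\mu_{n}+\sigma_{n}w)\to e^{-w}$ for all real $w$. Then, the algebraic eigenvalues of the matrix satisfy
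$$
\sup_{t}\Bigl|\frac{1}{n}\#\{k:\lambda_{k}\leq\mu_{n}+\sigma_{n}t\}-G(t)\Bigr|\to0
$$
in probability, where $G$ is given by \eqref{E-N} and \eqref{E-G}.
\end{corollary}
\begin{proof}
The hypothesis means that $\xi$ is in the Gumbel domain of attraction. In this domain, the mean excess is finite and is a valid scaling function \cite[Theorem~1.2.5]{HF06}, so that $\E(\xi-\mu_{n}\mid\xi>\mu_{n})/\sigma_{n}\to1$. For $a=(\xi-\mu_{n})/\sigma_{n}$, this gives $n\E a^{+}\to1$, and then
$$
n\E(a-w)^{+}=n\E a^{+}-\int_{0}^{w}n\Prob(a>y)\,dy\to e^{-w}.
$$
Theorem~\ref{T-main} applies with $s_{ij}=1/n$. The convergence is uniform in $t$ because $G$ is a continuous distribution function.
\end{proof}

The corollary covers the normal, exponential, gamma and lognormal distributions. By taking logarithms, it also applies in $\mathbb{R}_{\max,\times}$ to positive entries with a regularly varying tail of negative index. Sparse matrices are included as well. If each entry is independently kept with probability $p_{n}$ and replaced by $-\infty$ otherwise, where $np_{n}\to\infty$, then \eqref{A-tail} and the conclusion hold with the normalizing constants of index $\lfloor np_{n}\rfloor$.

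\subsection{Application to project scheduling}

We take the model of \cite{Krivulin15} with start-finish constraints only. Activity $j$ starts at time $x_{j}$, and activity $i$ finishes as soon as the lag $a_{ij}$ has elapsed after the start of each $j$. The flow time of activity $i$ is then $\tau_{i}(\bm{x})$. If each activity is allowed a flow time $t$, the total overrun is $F_{\bm{A}}(t,\bm{x})-nt$.

Suppose that the lags are independent Gumbel variables with parameters $s_{ij}$ that satisfy \eqref{A-profile}. A common shift of all lags only shifts the flow times, so the normalization is immaterial. For a schedule $\bm{x}$ fixed before the lags are known, $\tau_{i}(\bm{x})$ has the law of $r_{i}(\bm{x})-\log\eta$. The least mean overrun per activity is therefore
$$
\min_{\bm{x}}\frac{1}{n}\sum_{i}\E\bigl(r_{i}(\bm{x})-\log\eta-t\bigr)^{+}.
$$
By Theorem~\ref{T-main}, if the schedule is chosen after the lags are observed, the least mean overrun is given, up to $o(1)$, by the same formula with $-\log\eta$ replaced by $\Lambda$. The whole advantage of knowing the lags is expressed by this substitution, whatever the profile.

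For identically distributed lags, the criterion of Corollary~\ref{C-KyFan} has an explicit limit.

\begin{corollary}
\label{C-schedule}
Let the lags satisfy the conditions of Corollary~\ref{C-circular}, and $k/n\to\delta\in(0,1)$. Denote by $T_{k}$ the minimum over all schedules of the average of the $k$ largest flow times, and by $z$ the root of $N(z)=\delta$. Then, in probability,
\begin{equation}
\frac{T_{k}-\mu_{n}}{\sigma_{n}}\to\log\frac{\delta}{z}-1+\frac{\log z+2\gamma+2K_{0}(2\sqrt{z})}{\delta}.
\label{E-Tk}
\end{equation}
\end{corollary}
\begin{proof}
Let $\bm{A}$ be the normalized matrix of lags. The convex functions $(\chi_{\bm{A}}(t)-(n-k)t)/n$ are Lipschitz with constant $1$. By Theorem~\ref{T-main} and \eqref{E-stochastic}, they converge in probability, pointwise and hence uniformly on bounded intervals, to $\E\max(t,\Lambda)-(1-\delta)t$. The limit tends to infinity as $|t|\to\infty$, and so the minima converge too. The limiting minimum is attained where $G(t)=1-\delta$, that is, at $t=\log(\delta/z)$. It remains to use \eqref{E-KyFan}, \eqref{E-Emax} and \eqref{E-K0}, and divide by $\delta$.
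\end{proof}

\subsection{Numerical example}

For standard exponential lags, we have $\mu_{n}=\log n$ and $\sigma_{n}=1$. Formulas \eqref{E-G} and \eqref{E-Tk} give the following limits, rounded to three decimals, when $k/n\to\delta$:
$$
\begin{array}{l|rrrrr}
2\sqrt{z} & 0.5 & 1 & 2 & 3 & 4\\
\hline
\delta & 0.172 & 0.398 & 0.720 & 0.880 & 0.950\\
\lambda_{k}-\log n & 1.011 & 0.465 & -0.328 & -0.939 & -1.438\\
T_{k}-\log n & 1.354 & 0.998 & 0.591 & 0.374 & 0.260
\end{array}
$$
For example, about $72\%$ of the eigenvalues of a large matrix exceed $\log n-0.328$. The best schedule makes the average of the largest $72\%$ of the flow times close to $\log n+0.591$.

\subsection{Ordinary eigenvalues}

The extremal property also transfers the limit law to complex matrices. In this subsection, determinants and matrix products are the ordinary ones.

\begin{theorem}
\label{T-complex}
Let $\bm{A}$ satisfy the conditions of Theorem~\ref{T-main} and the inequality $\Prob(a_{ij}>w)\leq Ce^{-w}/n$ for all $i$, $j$ and $w$. Let $\theta_{ij}$ be independent and uniform on $[0,2\pi]$, independent of $\bm{A}$, and let $\beta=\beta_{n}\to\infty$. Denote by $\zeta_{1},\ldots,\zeta_{n}$ the eigenvalues of the complex matrix $H=(\exp(\beta a_{ij}+\mathrm{i}\theta_{ij}))$. Then, for every real $t$,
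$$
\E\Bigl|\frac{1}{n}\#\{k:|\zeta_{k}|\leq e^{\beta t}\}-G_{\bm{S}}(t)\Bigr|\to0.
$$
\end{theorem}
\begin{proof}
By Jensen's formula,
$$
J(t):=\sum_{k}\max(t,\beta^{-1}\log|\zeta_{k}|)=\frac{1}{2\pi\beta}\int_{0}^{2\pi}\log|\det(H-e^{\beta t+\mathrm{i}\varphi}I)|\,d\varphi.
$$
It suffices to prove that $\E|J(t)-\chi_{\bm{A}}(t)|=o(n)$ for every $t$. The last step in the proof of Theorem~\ref{T-main} then applies to the convex function $J$.

For fixed $\bm{A}$ and $\varphi$, the determinant is a polynomial of degree at most one in each variable $e^{\mathrm{i}\theta_{ij}}$. Different terms in its expansion give different monomials, and the largest modulus of a coefficient is $\exp(\beta\chi_{\bm{A}}(t))$. The average of $\log|p+qe^{\mathrm{i}\theta}|$ over $\theta$ is $\log\max(|p|,|q|)$. By induction on the number of variables, the average of the logarithm of the modulus of such a polynomial is at least the logarithm of the modulus of each coefficient. Hence $\E J(t)\geq\E\chi_{\bm{A}}(t)$.

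For an upper bound, we take $\delta$ and $M$ as in Lemma~\ref{L-bounded}, and a vector $\bm{x}$ that attains $\chi_{\bm{A}}^{M}(t)$. We conjugate $H$ by the diagonal matrix with entries $e^{\beta x_{j}}$, and bound the determinant by the product of the absolute row sums. This gives $J(t)\leq\chi_{\bm{A}}^{M}(t)+R$, where
$$
R=\frac{1}{\beta}\sum_{i}\log\Bigl(1+\sum_{j}\min\bigl(1,e^{\beta(a_{ij}+2M-t)}\bigr)\Bigr).
$$
For $\beta\geq2$, the additional assumption bounds the mean of each minimum by $2Ce^{2M-t}/n$. Therefore, $\E R=O(n/\beta)=o(n)$.

The variable $\chi_{\bm{A}}^{M}(t)+R$ dominates both $J(t)$ and $\chi_{\bm{A}}(t)$. Together with the lower bound on $\E J(t)$, this yields
$$
\E|J(t)-\chi_{\bm{A}}(t)|\leq2\E\bigl(\chi_{\bm{A}}^{M}(t)+R-\chi_{\bm{A}}(t)\bigr)\leq2\delta n+o(n),
$$
which completes the proof, since $\delta$ is arbitrary.
\end{proof}

\begin{corollary}
Let a complex matrix of order $n$ have independent rotation-invariant entries $h_{ij}$ with $\Prob(|h_{ij}|>y)=y^{-\alpha}$ for $y\geq1$. If $n\to\infty$ and $\alpha\to0$, at any relative rate, then the empirical distribution of the numbers $|\zeta_{k}|^{\alpha}/n$, where $\zeta_{k}$ are the eigenvalues, converges weakly in probability to the law of $N(Z)/Z$.
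\end{corollary}
\begin{proof}
We apply Theorem~\ref{T-complex} with $a_{ij}=\alpha\log|h_{ij}|-\log n$, $s_{ij}=1/n$ and $\beta=1/\alpha$, and use \eqref{E-stochastic}.
\end{proof}

For fixed $\alpha\in(0,2)$, Bordenave, Caputo and Chafa\"{\i} \cite{BCC11} proved that the empirical distribution of the numbers $n^{-1/\alpha}\zeta_{k}$ converges to a deterministic law, which they describe through a recursive distributional equation. By letting $n$ grow fast enough as $\alpha\to0$ in the corollary, we conclude that the image of their law under the map $\zeta\mapsto|\zeta|^{\alpha}$ converges to the law of $N(Z)/Z$.

\end{document}
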